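# Comparing randomization procedures with many strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of strata is fixed and the analysis adjusts for them, simple randomization and stratified block randomization lead to the same asymptotic inference. With many strata, block randomization is generally thought to be the better design. We ask how many strata it takes before the choice matters for some statistical purpose, and we answer the question in terms of Le Cam's deficiency. Consider $n$ units in $K$ strata of comparable probability, with outcomes in each arm of each stratum following an exponential family, for example binary outcomes. Data from stratified block randomization can be converted into data from simple randomization, with vanishing error, if and only if $K=o(n^{1/2})$. The opposite conversion is possible if and only if $K=o(n^{2/3})$. Between the two thresholds, simple randomization is therefore asymptotically strictly more informative. For normal outcomes with known variances, we characterize all designs that are equivalent to block randomization, compute the limits of both deficiencies, and find how many additional units each design needs to imitate the other.

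## 1. Introduction

Clinical trials and field experiments often group units into strata before assigning treatment. The experimenter may then toss a coin for every unit, which is simple randomization (SR), or fix the number of treated units in every stratum, which is stratified block randomization (SBR; Zelen, 1974). Biased coins (Efron, 1971) and minimization (Pocock and Simon, 1975) are other common choices.

For a fixed number of strata, the choice has no first-order effect on a suitably adjusted analysis. The stratified difference-in-means estimator has the same limiting law under all these designs (Bugni et al., 2018, 2019), and the efficiency bound for the average treatment effect depends on the design only through the assignment probabilities (Armstrong, 2022; Bai et al., 2023; Rafi, 2023). Xin, Liu and Ma (2024) extended the inference theory to a diverging number $K$ of strata. For equally likely strata and $K=O(n^\kappa)$, their propositions cover $\kappa<1/2$ under SR and $\kappa<1$ under SBR. On this basis and that of simulations, they favor SBR when strata are numerous.

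However, these are sufficient conditions for estimating one parameter. Other comparisons of designs also concern the average treatment effect. They include the variance calculations of Miratrix et al. (2013), the high-dimensional results of Cytrynbaum (2026) and Tao and Zhang (2026), and the finding of Hull (2026) that exact balance is not minimax for bounded finite populations. A trial with many strata is also used to estimate subgroup effects, to assess heterogeneity and to choose treatments. This raises a broader question: *for how many strata can everything that is achievable under one randomization procedure be achieved under another?* The deficiency of Le Cam (1964) makes the question precise. To our knowledge, it has not been studied for covariate-adaptive randomization.

We make three contributions.

First, we solve the problem for SR and SBR in exponential families, with random stratum sizes and assignment probabilities that may vary across strata. The two designs are asymptotically equivalent exactly when $K=o(n^{1/2})$. Beyond that point the comparison is one-sided, in an unexpected direction. SR can imitate SBR exactly when $K=o(n^{2/3})$, whereas SBR can no longer imitate SR.

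Second, for normal outcomes we treat general designs. A design is equivalent to SBR if and only if its vector of allocation errors vanishes in Euclidean norm. SBR never strictly dominates another design asymptotically. For designs that act independently across strata, we obtain the limits of both deficiencies in closed form.

Third, we measure the difference in sample size above the thresholds. SR needs of order $(nK)^{1/2}$ additional units to imitate SBR, and SBR needs about $\{2nK\log(K^2/n)\}^{1/2}$ to imitate SR.

The closest earlier results compare experiments with nonrandom numbers of observations. Hansen and Torgersen (1974) and Swensen (1980) treated linear normal experiments. Le Cam (1974), Mammen (1986) and Axelrod et al. (2024) studied the information in additional observations. From the last paper we borrow the device of reporting the same sufficient mean with a different sample size. The randomized rounding that we use for discrete data is in the style of Carter (2002). Random and fixed designs have also been compared in nonparametric regression (Brown et al., 2002; Reiß, 2008).

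Applying fixed-count comparisons conditionally on the realized allocation gives the threshold $n^{1/2}$ in both directions. The threshold $n^{2/3}$ appears only after averaging over the allocation, a gain similar in spirit to that of the shuffling method of Axelrod et al. (2024). The main difficulty is to prove that no conversion does better.

## 2. Setup and Assumptions

### 2.1. Setup

There are $n$ independent and identically distributed units. Unit $i$ has a stratum $S_i\in\{1,\dots,K\}$ and potential outcomes $Y_i(0),Y_i(1)$. A design assigns $A_i\in\{0,1\}$, and we observe $\{S_i,A_i,Y_i(A_i)\}_{i=1}^n$. The number of strata and their probabilities may depend on $n$.

Write $m=n/K$ and $\lambda_s=nP(S_i=s)$. Let $N_s$ be the size of stratum $s$, and let $N_{sa}$ be the number of its units in arm $a$. We call the pair $(s,a)$ a cell. The target assignment probabilities are $\pi_{s1}$ and $\pi_{s0}=1-\pi_{s1}$.

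Under **SR**, units in stratum $s$ are treated independently with probability $\pi_{s1}$. Under **SBR**, defined as in Xin et al. (2024), a uniformly chosen subset of $b_{s1}=\lfloor\pi_{s1}N_s\rfloor$ units is treated, and the other $b_{s0}=N_s-b_{s1}$ are controls.

Given $S_i=s$, the outcome $Y_i(a)$ has law $P_{\theta_{sa}}$. The unknown parameter is $\boldsymbol\theta=(\theta_{sa})\in\Theta^{2K}$, with no relation imposed between cells. Let $P^D_{\boldsymbol\theta}$ be the law of the data under design $D$. The deficiency of $D$ with respect to $D'$ is
$$
\delta(D,D')=\inf_M\sup_{\boldsymbol\theta}\mathrm{TV}\big(MP^D_{\boldsymbol\theta},P^{D'}_{\boldsymbol\theta}\big),
$$
where $M$ ranges over Markov kernels and $\mathrm{TV}(P,Q)=\sup_G|P(G)-Q(G)|$.

If $\delta(D,D')\to0$, we say that $D$ *imitates* $D'$. Every procedure for $D'$ then has a counterpart for $D$ with the same risk up to $o(1)$, uniformly over $\boldsymbol\theta$ and over losses with values in $[0,1]$. Two designs are *equivalent* if each imitates the other.

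For lower bounds, fix a prior and a success event determined by $\boldsymbol\theta$ and an action. Composing a decision rule with $M$ shows that
$$
\delta(D,D')\ \ge\ \sup_{\text{rules}}P^{D'}(\text{success})-\sup_{\text{rules}}P^{D}(\text{success}).\tag{1}
$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.2. Assumptions

The first two assumptions concern the outcomes.

**(A1)** The laws $dP_\theta=\exp\{\theta^{\mathrm T}T-\psi(\theta)\}\,d\nu$ form a minimal exponential family of fixed dimension $d$. The set $\Theta$ is compact, has nonempty interior, and lies in the interior of the natural parameter space.

Let $I(x,\theta)=\mathrm{KL}(P_{\theta(x)}\,\|\,P_\theta)$, where $\theta(x)$ is the parameter under which $T$ has mean $x$.

**(A2)** The mean of $k$ independent copies of $T$ has density
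$$
p_k(x)=k^{d/2}\chi(x)\exp\{-kI(x,\theta)\}\{1+O(1/k)\},
$$
uniformly for $\theta\in\Theta$ and $x$ in a compact neighborhood of $\nabla\psi(\Theta)$ inside the open mean space, where $\chi$ is positive and smooth. The density is with respect to Lebesgue measure or, if $T$ takes values in $\mathbb Z^d$, with respect to $k^{-d}$ times counting measure on $k^{-1}\mathbb Z^d$.

**Remark 2.1.** Assumption (A2) is the usual saddlepoint approximation (Barndorff-Nielsen and Cox, 1979). It follows from Stirling's formula for Bernoulli, categorical, Poisson and exponential outcomes, and for normal outcomes with known or unknown variance. For binary and categorical outcomes the model is saturated: the only restriction is that the outcome probabilities stay away from zero. Some restriction on the outcome law is to be expected, since in infinite-dimensional models even one extra observation can carry non-negligible information (Le Cam, 1974).

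The next two assumptions concern the design.

**(B1)** Given $(S_1,\dots,S_n)$, the assignments are independent of the potential outcomes, and their law does not depend on $\boldsymbol\theta$.

**(B2)** $m\to\infty$, and for some $c_0>0$ we have $\pi_{sa}\ge c_0$ and $c_0m\le\lambda_s\le m/c_0$ for all $s,a$.

SR, SBR, biased coins and minimization all satisfy (B1).

## 3. Simple and Stratified Block Randomization

We first describe the conversions. Suppose that a cell has $k$ observations, with mean $\bar T$ of the sufficient statistic, and that we wish to report $l$ observations. In the continuous case, we keep $\bar T$. In the lattice case, we add a uniform variable on $[-1/(2k),1/(2k)]^d$ and round to the nearest point of $l^{-1}\mathbb Z^d$.

To pass from SR to SBR, apply this step in every cell with $l=b_{sa}$. To pass from SBR to SR, first draw binomial target counts. In either case, generate the unit-level data from their conditional law given the reported counts and means. This law is free of $\boldsymbol\theta$. The output for an empty source cell is arbitrary.

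**Theorem 3.1.** Under Assumptions (A1), (A2) and (B2),
$$
\delta(\mathrm{SR},\mathrm{SBR})\le C\,\frac{K^{3/2}}{n},\qquad
\delta(\mathrm{SBR},\mathrm{SR})\le C\,\frac{K}{n^{1/2}}.
$$

Neither range of $K$ can be extended by any other conversion.

**Theorem 3.2.** Under Assumptions (A1), (A2) and (B2):

1. $\delta(\mathrm{SBR},\mathrm{SR})\to0$ if and only if $K=o(n^{1/2})$. If $K/n^{1/2}\to\infty$, then $\delta(\mathrm{SBR},\mathrm{SR})\to1$.
2. $\delta(\mathrm{SR},\mathrm{SBR})\to0$ if and only if $K=o(n^{2/3})$. If $K/n^{2/3}\to\infty$, then $\delta(\mathrm{SR},\mathrm{SBR})\to1$.

In particular, when $n^{1/2}\ll K\ll n^{2/3}$,
$$
\delta(\mathrm{SR},\mathrm{SBR})\to0\quad\text{and}\quad\delta(\mathrm{SBR},\mathrm{SR})\to1 .
$$

**Remark 3.1.** Under SR, the precision of a cell mean differs from its value under SBR by a relative amount of order $m^{-1/2}$. An imitation of SR must announce which cells are the more precise ones, and it cannot supply that precision. The squared discrepancies add up to $K/m$. An imitation of SBR does not reveal the original counts. Gains and losses then cancel to first order, and the squared discrepancies add up to $K/m^2$.

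**Remark 3.2.** The proof exhibits tasks that separate the designs. The task that favors SR is to choose one arm in each stratum and estimate its parameter with small total loss. The task that favors SBR uses the joint behavior of the errors in the two arms. Given the stratum size, SR makes one arm precise only by making the other imprecise. Hiding this dependence requires added noise, which increases the total loss by a detectable amount.

**Remark 3.3.** Both theorems remain true if the stratum probabilities are unknown, subject to (B2). The conversions do not use them, and enlarging the parameter space cannot decrease a deficiency. The proofs also apply to nonrandom sizes $N_s=\lambda_s$.

## 4. General Designs

Sharper results are available for normal outcomes. In this section and the next, we replace (A1) and (A2) by the following assumption, under which designs are compared on the same stratum sizes.

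**(C1)** The outcomes in cell $(s,a)$ are normal with unknown mean $\theta_{sa}\in\mathbb R$ and known positive variance. The sizes $N_s=\lambda_s$ are nonrandom, and the numbers $b_{sa}=\pi_{sa}N_s$ are integers.

Let $\Delta_s=N_{s1}/N_s-\pi_{s1}$ be the allocation error in stratum $s$, and let $\|\Delta\|_2^2=\sum_s\Delta_s^2$.

**Theorem 4.1.** Under Assumptions (B1), (B2) and (C1), every design $D$ satisfies
$$
c\,E\min(1,\|\Delta\|_2)\le\delta(\mathrm{SBR},D)\le C\,E\min(1,\|\Delta\|_2),
\qquad
\delta(D,\mathrm{SBR})\le C\,\delta(\mathrm{SBR},D),
$$
where the constants depend only on $c_0$. Thus $D$ is equivalent to SBR if and only if $\|\Delta\|_2\to0$ in probability.

**Remark 4.1.** The theorem allows arbitrary dependence across strata, so it applies to minimization. Assumption (B3) of Xin et al. (2024) asks that $\max_s|\Delta_s|$ vanish for inference on the average effect. Replacing the maximum norm by the Euclidean norm gives the exact condition for all purposes at once. The last inequality shows that whenever SBR imitates a design, that design also imitates SBR.

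To obtain exact limits, we add one assumption.

**(C2)** $K\to\infty$, and $\Delta_1,\dots,\Delta_K$ are independent. For some $\eta_n$ with $\eta_n\log K\to0$, we have $|\Delta_s|\le\eta_n$ and $|E\Delta_s|\le\eta_nE\Delta_s^2$ for all $s$.

Put $v_s=E\Delta_s^2/(\pi_{s0}\pi_{s1})$ and $r_s=\pi_{s0}/\pi_{s1}$, and define
$$
\sigma_{1n}^2=\frac12\sum_sE\left\{\frac{(\Delta_s)_+^2}{\pi_{s1}^2}+\frac{(\Delta_s)_-^2}{\pi_{s0}^2}\right\},\qquad
\sigma_{2n}^2=\sum_sv_s^2\left\{\frac78\big(r_s^2+r_s^{-2}\big)+\frac14\right\}.
$$

**Theorem 4.2.** Under Assumptions (B1), (B2), (C1) and (C2),
$$
\delta(\mathrm{SBR},D)=2\Phi(\sigma_{1n}/2)-1+o(1),\qquad
\delta(D,\mathrm{SBR})=2\Phi(\sigma_{2n}/2)-1+o(1).
$$

The first deficiency is governed by $\sum_sv_s$ and the second by $\sum_sv_s^2$.

In the first two examples below, $N_s=m$ is even, $\pi_{sa}=1/2$, $K\to\infty$ and $\log K=o(m^{1/3})$. We reset $\Delta_s$ to zero whenever $|\Delta_s|>m^{-1/3}$. This changes the experiment by $O(Ke^{-cm^{1/3}})=o(1)$ in total variation and makes (C2) hold.

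**Example 4.1** (Simple randomization). Here $v_s\sim1/m$, so
$$
\delta(\mathrm{SBR},\mathrm{SR})=2\Phi\Big(\frac{K}{\sqrt{8n}}\Big)-1+o(1),\qquad
\delta(\mathrm{SR},\mathrm{SBR})=2\Phi\Big(\frac{K^{3/2}}{\sqrt2\,n}\Big)-1+o(1).\tag{2}
$$

**Example 4.2** (Biased coin). Run Efron's coin within each stratum, with a fixed bias in $(1/2,1)$. The difference $N_{s1}-N_{s0}$ is symmetric and has uniformly exponential tails and variance of order one. Hence $v_s\asymp m^{-2}$. SBR imitates this design if and only if $K=o(n^{2/3})$, and the design imitates SBR if and only if $K=o(n^{4/5})$.

**Example 4.3** (Exact balance is asymptotically dominated). Assume (B2) and (C1), with $K\to\infty$ and $\log K=o(m)$. Independently across strata, let $\Delta_s$ be symmetric on $\{0,\pm\lceil N_sK^{-3/8}\rceil/N_s\}$ with $E\Delta_s^2=K^{-3/4}$. Then (C2) holds, $\sigma_{1n}^2\asymp K^{1/4}$ and $\sigma_{2n}^2\asymp K^{-1/2}$. Therefore $\delta(D,\mathrm{SBR})\to0$ and $\delta(\mathrm{SBR},D)\to1$, however slowly $K$ grows.

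## 5. Additional Units

Above its threshold, a design can still imitate the other if it enrolls more units. Let $\mathrm{SR}_m$ and $\mathrm{SBR}_m$ denote the two designs with $\pi_{sa}=1/2$ and $m$ units in each of $K$ strata, with $m$ even for SBR. We keep $n=Km$ and add $j\ge0$ units per stratum.

**Theorem 5.1.** Assume the normal model of (C1), with $m$ even and $K\asymp n^\kappa$.

1. Let $2/3<\kappa<1$. There is a constant $C_\kappa$ such that $\delta(\mathrm{SR}_{m+j},\mathrm{SBR}_m)$ tends to $1$ if $j\le\sqrt m/4$, and to $0$ if $j\ge C_\kappa\sqrt m$.
2. Let $1/2<\kappa<1$, let $j$ be even, and put $j^*=\{2m\log(K/m)\}^{1/2}$. For each fixed $\varepsilon\in(0,1)$, $\delta(\mathrm{SBR}_{m+j},\mathrm{SR}_m)$ tends to $1$ if $j\le(1-\varepsilon)j^*$, and to $0$ if $j\ge(1+\varepsilon)j^*$.

**Remark 5.1.** For the average treatment effect, post-stratification inflates the variance by a factor of about $1+1/m$ (compare Miratrix et al., 2013). About $K$ additional units compensate for this. Compensation for all purposes behaves differently. It needs no additional units when $\kappa<2/3$, and of order $(nK)^{1/2}\gg K$ units when $\kappa>2/3$. For every $\kappa\in(2/3,1)$, imitation in the opposite direction costs more by a factor of order $(\log n)^{1/2}$.

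## 6. Numerical Illustration

The table evaluates the leading terms of (2) at the three pairs $(K,n)$ in Section 8.1 of Xin et al. (2024). The entries are asymptotic approximations for normal outcomes and equal stratum sizes, not simulation results.

| $K$ | $n$ | $\delta(\mathrm{SR},\mathrm{SBR})$ | $\delta(\mathrm{SBR},\mathrm{SR})$ |
|---|---|---|---|
| 25 | 500 | 0.14 | 0.31 |
| 50 | 1500 | 0.13 | 0.35 |
| 100 | 4000 | 0.14 | 0.42 |

All three settings lie close to the curve $K=0.4\,n^{2/3}$. The first deficiency is therefore nearly constant, while the second grows.

## 7. Conclusion

In the models considered here, the choice between SR and SBR is asymptotically irrelevant for every purpose exactly when $K=o(n^{1/2})$. Analysis can make up for the absence of blocking, for every purpose, exactly when $K=o(n^{2/3})$. Beyond the second threshold, each design can perform tasks that the other cannot.

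These results are not a recommendation against blocking. Deficiency ranges over all bounded losses, including ones of little clinical interest, and our comparison ignores risk differences that tend to zero. What they show is that, below $n^{2/3}$ strata, any asymptotic advantage of blocking can be recovered by the analysis. We have not treated strata of bounded expected size or outcome models whose dimension grows with $n$.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52; arXiv:2201.04315.

Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

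Barndorff-Nielsen, O. and Cox, D. R. (1979). Edgeworth and saddle-point approximations with statistical applications. *J. R. Stat. Soc. B* 41, 279–312.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* 30, 688–707.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. *J. Amer. Statist. Assoc.* 113, 1784–1796.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quant. Econ.* 10, 1747–1785.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30, 708–730.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

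Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2, 367–373.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35, 1419–1455.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2, 630–649.

Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14, 665–678.

Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *J. R. Stat. Soc. B* 75, 369–396.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31, 103–115.

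Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36, 1957–1982.

Swensen, A. R. (1980). Deficiencies between linear normal experiments. *Ann. Statist.* 8, 1142–1155.

Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

Xin, J., Liu, H. and Ma, W. (2024). Inference under covariate-adaptive randomization with many strata. arXiv:2405.18856.

Zelen, M. (1974). The randomization and stratification of patients to clinical trials. *J. Chronic Dis.* 27, 365–375.

## A. Proof of Main Results

By (B1), the cell counts and the cell means of $T$ are sufficient, so we work with them. Note that $K/m=K^2/n$ and $K/m^2=K^3/n^2$.

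### A.1. Proof of Theorem 3.1

We may assume that $m$ is large and $K\le m^2$, since the bounds are otherwise trivial. By Chernoff's inequality, $\lambda_s/2\le N_s\le2\lambda_s$ for all $s$, except with probability $O(Ke^{-cm})=O(1/m)$. Both conversions preserve the sizes, so we condition on such sizes. The strata are then independent.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the inequality
$$
\mathrm{TV}^2\Big(\prod_sP_s,\prod_sQ_s\Big)\le\sum_sH^2(P_s,Q_s).
$$

Fix a stratum. Let $k_a$ be its counts under SR and $b_a$ its counts under SBR, and put $\xi=(k_1-b_1)/\sqrt m$. Then $|E(k_a-b_a)|\le1$. By Hoeffding's inequality, $\xi$ has bounded moments and $P(|\xi|>\log m)$ is smaller than every power of $1/m$.

For reported means $y_a$, put $z_a=\sqrt m\{y_a-\nabla\psi(\theta_{sa})\}$. For counts of order $m$, Bernstein's inequality gives the same moment and tail properties for $z_a$, uniformly over $\Theta$. This holds before and after conversion, because conversion moves a mean by $O(1/m)$.

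*From SR to SBR.* Let $P_s$ be the target law of $(y_0,y_1)$ and $Q_s$ the output law. Write $Q_s=Q_s'+Q_s''$, where $Q_s'$ is the part arising from the event $\max(|\xi|,|z_0|,|z_1|)\le\log m$. Then $Q_s''$ has mass $O(m^{-2})$.

Multiply the expansions of Lemma B.1 for the two arms and average over $k_1$. For $|z_0|,|z_1|\le\log m$, this gives
$$
\frac{dQ_s'}{dP_s}=1+\sum_a\frac{E(k_a-b_a;\,|\xi|\le\log m)}{b_a}\Big\{\frac d2-b_aI(y_a,\theta_{sa})\Big\}+O\Big\{\frac{(1+|z|)^4}{m}\Big\}.
$$
Since $b_aI(y_a,\theta_{sa})=O(|z_a|^2)$, the right side is $1+O\{(1+|z|)^4/m\}$. Using $(\sqrt x-1)^2\le(x-1)^2$ and adding the excluded masses, we obtain $H^2(P_s,Q_s)=O(m^{-2})$. Summing over strata gives $\delta(\mathrm{SR},\mathrm{SBR})\le C\sqrt K/m$.

*From SBR to SR.* The reported counts have exactly the target law. Given these counts, and on the same event, Lemma B.1 shows that the density ratio is $1+O\{(1+|z|)^4(1+|\xi|)^2m^{-1/2}\}$. Hence $H^2=O(1/m)$ in each stratum, and $\delta(\mathrm{SBR},\mathrm{SR})\le C\sqrt{K/m}$. ∎

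### A.2. Proof of Theorem 3.2

Sufficiency follows from Theorem 3.1. For the lower bounds, restrict every $\theta_{sa}$ to one line segment in the interior of $\Theta$. This cannot increase the deficiencies, and it leaves a one-parameter exponential family. Give the cells independent copies of the prior in Lemma B.2, and use the notation $h_{sa},\hat h_{sa},\rho_{sa}$ of that lemma. In an empty cell, set $\rho_{sa}=1$ and fix $\hat h_{sa}$ arbitrarily.

We include any auxiliary randomization in the data. The $h_{sa}$ are then independent given the data. All stochastic bounds below are uniform over decision rules.

**Step 1. The counts.** Put $\zeta_s=N_s/\lambda_s-1$. Besides (B2), we use only the following properties of the sizes:
$$
\sum_sN_s=n,\quad E\zeta_s^4=O(m^{-2}),\quad E\Big(\sum_s\zeta_s\Big)^2=O(K/m),\quad \operatorname{var}\Big(\sum_s\zeta_s^2\Big)=O(K/m^2).\tag{3}
$$
The second is a binomial moment bound. The third holds because $\sum_s\zeta_s=\sum_i\lambda_{S_i}^{-1}-K$ is a centered sum of $n$ independent terms of size $O(1/m)$. For the fourth, resampling one $S_i$ changes $\sum_s\zeta_s^2$ by a quantity with second moment $O(m^{-3})$, so the Efron–Stein inequality applies.

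Put $\lambda_{sa}=\pi_{sa}\lambda_s$ and $\zeta_{sa}=N_{sa}/\lambda_{sa}-1$. Under SBR, $\zeta_{sa}=\zeta_s+O(1/m)$. Under SR,
$$
\zeta_{s1}=\zeta_s+D_s/\lambda_{s1},\qquad \zeta_{s0}=\zeta_s-D_s/\lambda_{s0},
$$
where, given the sizes, the $D_s=N_{s1}-\pi_{s1}N_s$ are independent centered binomials. Under both designs, $E\zeta_{sa}^4=O(m^{-2})$. Lemma B.2 therefore shows that $\tau_{sa}=\rho_{sa}+\zeta_{sa}^2$ satisfies
$$
E\tau_{sa}=O(1/m),\qquad E\big(\tau_{sa}^{3/2}+\tau_{sa}^2\big)=o(1/m).\tag{4}
$$

**Step 2. A posterior expansion.** For arbitrary estimates $\tilde h_{sa}$, define
$$
U_{sa}=\lambda_{sa}^{1/2}(h_{sa}-\tilde h_{sa}),\qquad u_{sa}=\lambda_{sa}^{1/2}(\hat h_{sa}-\tilde h_{sa}),\qquad q_{sa}=\min(u_{sa}^2,1).
$$
The last two are functions of the data. Let $f$ be bounded, even and Lipschitz, and let $\bar f(u)=Ef(u+Z)$ with $Z$ standard normal. Dropping the cell index, we claim that
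$$
E\{f(U)\mid\text{data}\}=\bar f(u)-\tfrac12\bar f''(0)\,\zeta+O_f\big(\tau+\sqrt{q\tau}\big).\tag{5}
$$

This is trivial if $|\zeta|>1/2$. Otherwise $U=u+\sqrt t\,V$, where $t=1/(1+\zeta)$ and $V$ is as in Lemma B.2. The odd part of $v\mapsto f(u+\sqrt t\,v)$ is
$$
\{f(\sqrt t\,v+u)-f(\sqrt t\,v-u)\}/2=O_f(\sqrt q).
$$
Applying Lemma B.2 separately to the even and odd parts gives
$$
E\{f(U)\mid\text{data}\}=Ef(u+\sqrt t\,Z)+O_f(\rho+\sqrt{q\rho}).
$$
By the heat equation, $Ef(u+\sqrt t\,Z)=\bar f(u)-\bar f''(u)\zeta/2+O_f(\zeta^2)$. Since $\bar f$ is even with bounded derivatives, $\bar f''(u)=\bar f''(0)+O_f(q)$. This proves (5).

From now on take $f(x)=1-\sqrt2\,e^{-x^2/2}$. Then $\bar f(u)=1-e^{-u^2/4}\ge q/5$ and $\bar f''(0)=1/2$. Hence
$$
E\{f(U)\mid\text{data}\}\ge\frac q{10}-\frac\zeta4-C\tau,\qquad
E\{f(U)\mid\text{data}\}=-\frac\zeta4+O(\tau)\ \text{ if }u=0.\tag{6}
$$

**Step 3. The case $K/m\to\infty$.** An action selects an arm $a(s)$ in every stratum and estimates $h_{s,a(s)}$. Let $L=\sum_sf(U_{s,a(s)})$. Given the data, the terms are independent and bounded. Thus $L$ differs from its posterior mean by $O_P(\sqrt K)=o_P(K/\sqrt m)$.

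Under SBR, (3), (4) and (6) give $L\ge-o_P(K/\sqrt m)$ for every rule.

Under SR, choose the arm with the larger $\zeta_{sa}$ and use $\hat h_{sa}$. Then $\zeta_{s,a(s)}\ge\zeta_s+|D_s|/\lambda_s$. Comparing second and fourth moments gives $E(|D_s|\mid N_s)\ge c\sqrt{N_s}$. All but $o_P(K)$ strata have $N_s\ge\lambda_s/2$, and $\sum_s|D_s|/\lambda_s$ has conditional variance $O(K/m)$. By (6), there is $c_1>0$ such that $L\le-c_1K/\sqrt m$ with probability tending to one.

Taking this event as success in (1) yields $\delta(\mathrm{SBR},\mathrm{SR})\to1$.

**Step 4. The case $K/m^2\to\infty$.** Now $\sqrt K=o(K/m)$. Put $\beta_n=E\sum_s\zeta_s^2$. Under SR,
$$
E(\zeta_{s0}\zeta_{s1}\mid N_s)=\zeta_s^2-N_s/\lambda_s^2,
$$
and the conditional variances sum to $O_P(K/m^2)$. Also $\sum_sN_s/\lambda_s^2\ge c_0^2K/m$. Together with (3), this gives
$$
\begin{aligned}
\sum_s\zeta_{s0}\zeta_{s1}&=\beta_n+o_P(K/m)&&\text{under SBR},\\
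\sum_s\zeta_{s0}\zeta_{s1}&\le\beta_n-c_0^2K/m+o_P(K/m)&&\text{under SR}.
\end{aligned}\tag{7}
$$

An action now estimates all $2K$ parameters. For a constant $\omega\ge2$ chosen below, let $g(x)=1-e^{\omega^2/2}\cos(\omega x)$, and define
$$
L_1=\sum_{s,a}f(U_{sa}),\qquad L_2=\sum_sg(U_{s0})g(U_{s1}),\qquad Q=\sum_{s,a}q_{sa}.
$$
Both $L_1$ and $L_2$ are within $O_P(\sqrt K)$ of their posterior means. Under both designs $\sum_{s,a}\zeta_{sa}=O_P(K/m)$, so (4) and (6) give
$$
L_1\ge Q/10-O_P(K/m),\qquad L_1=O_P(K/m)\ \text{ if }Q=0.\tag{8}
$$
These bounds do not involve $\omega$.

We have $\bar g(u)=1-\cos(\omega u)$ and $\bar g''(0)=\omega^2$. Put $B_{sa}=\bar g(u_{sa})$, so that $0\le B_{sa}\le\min(2,\omega^2q_{sa})$. Write $q_s=q_{s0}+q_{s1}$ and $\tau_s=\tau_{s0}+\tau_{s1}$. Multiply the expansions (5) for the two arms, and use $|\zeta_{sa}|\le\tau_s^{1/2}$, $q_s\le2$ and $2q_s^{1/2}\tau_s\le q_s\tau_s^{1/2}+\tau_s^{3/2}$. This gives
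$$
E\{g(U_{s0})g(U_{s1})\mid\text{data}\}=B_{s0}B_{s1}+\frac{\omega^4}4\zeta_{s0}\zeta_{s1}+O_\omega\big(q_s\tau_s^{1/2}+\tau_s^{3/2}+\tau_s^2\big).
$$
By Hölder's inequality, $\sum_sq_s\tau_s^{1/2}\le CQ^{2/3}(\sum_s\tau_s^{3/2})^{1/3}$. Hence by (4), on the event $Q\le A'K/m$ for any fixed $A'$,
$$
L_2=\sum_sB_{s0}B_{s1}+\frac{\omega^4}4\sum_s\zeta_{s0}\zeta_{s1}+o_P(K/m),\qquad 0\le\sum_sB_{s0}B_{s1}\le2\omega^2Q.\tag{9}
$$

Fix $\varepsilon>0$. Declare success if
$$
L_1\le AK/m\quad\text{and}\quad L_2\ge\frac{\omega^4}4\Big(\beta_n-\frac{c_0^2K}{2m}\Big).
$$

Under SBR, take $\tilde h=\hat h$, so that $Q=0$. By (7)–(9), we can choose $A$, not depending on $\omega$, such that success has probability at least $1-\varepsilon-o(1)$.

Under SR, (8) provides $A'$, also not depending on $\omega$, such that every rule satisfies
$$
P(L_1\le AK/m,\ Q>A'K/m)\le\varepsilon+o(1).
$$
On the event $Q\le A'K/m$, (7) and (9) give
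$$
L_2\le\frac{\omega^4}4\Big(\beta_n-\frac{c_0^2K}m\Big)+2\omega^2A'\frac Km+o_P(K/m).
$$
Choose $\omega^2>16A'/c_0^2$. The right side is then below the success threshold with probability tending to one. So every rule succeeds with probability at most $\varepsilon+o(1)$.

By (1), $\liminf\delta(\mathrm{SR},\mathrm{SBR})\ge1-2\varepsilon$, and $\varepsilon$ is arbitrary.

**Step 5. Necessity.** Suppose that $\delta_n=\delta(\mathrm{SR},\mathrm{SBR})\to0$, while $K/m^2$ stays away from zero along a subsequence. Choose integers $J_n\to\infty$ with $J_n\delta_n\to0$, and pool $J_n$ independent copies of the trial, keeping their strata distinct.

Converting each copy separately shows that the pooled deficiency is at most $J_n\delta_n\to0$. But the pooled trial has $J_nK$ strata and the same $m$, and it satisfies (B2) and (3). Since $J_nK/m^2\to\infty$, Step 4 shows that its deficiency tends to one, a contradiction. The same argument with Step 3 proves necessity in part 1. ∎

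### A.3. Proof of Theorem 4.1

In the normal model we rescale so that all outcome variances equal one. Theorem 1.1 of Devroye et al. (2018) states that, for positive definite $\Sigma_1,\Sigma_2$, if $w$ is the vector of eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$, then
$$
\tfrac1{100}\min(1,\|w\|_2)\le\mathrm{TV}\{\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\}\le\tfrac32\min(1,\|w\|_2).\tag{10}
$$

We have $N_{s1}/b_{s1}-1=\Delta_s/\pi_{s1}$ and $N_{s0}/b_{s0}-1=-\Delta_s/\pi_{s0}$. The vector $w^+$ in Lemma B.3(b) therefore has norm between $\|\Delta\|_2$ and $\|\Delta\|_2/c_0$. That lemma and (10) give the bounds on $\delta(\mathrm{SBR},D)$.

To pass from $D$ to SBR, keep the cell means. Given counts with no empty cell, (10) bounds the error by $C\min(1,\|\Delta\|_2)$. If a cell is empty, then $\|\Delta\|_2\ge c_0$ and the same bound is trivial. Averaging over the counts completes the proof. ∎

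### A.4. Proof of Theorem 4.2

By passing to subsequences, we may assume that $\sigma_{1n}\to\sigma_1$ and $\sigma_{2n}\to\sigma_2$ in $[0,\infty]$.

**Step 1. The first limit.** The variable $\|w^+\|_2^2/2$ has mean $\sigma_{1n}^2$. It is a sum over strata of independent nonnegative terms of size $O(\eta_n^2)$, so its variance is $O(\eta_n^2\sigma_{1n}^2)$. It therefore tends to $\sigma_1^2$ in probability.

If $\sigma_1=0$, use Theorem 4.1. Otherwise apply Lemma B.3(b) and (c), taking for $\mathcal K$ sets of count vectors, with probability tending to one, on which this convergence is uniform.

**Step 2. The upper bound for the second limit.** We may assume $\sigma_2<\infty$. Keep the cell means, and multiply their errors by $b_{sa}^{1/2}$. Under SBR the resulting vector is standard normal. Under $D$, given the counts, it is $V\sim\mathcal N\{0,\operatorname{diag}(1+w_{sa})\}$, where $w_{sa}=b_{sa}/N_{sa}-1$.

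Expanding in $\Delta_s$ and using (C2), we find, with errors $O(\eta_nv_s)$,
$$
Ew_{s1}\approx Ew_{s1}^2\approx r_sv_s,\qquad Ew_{s0}\approx Ew_{s0}^2\approx v_s/r_s,\qquad Ew_{s0}w_{s1}\approx-v_s.\tag{11}
$$

Let $H_i$ be the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_iH_i(x)z^i/i!$, and put $e_i=H_{2i}/(2^ii!)$. The $e_i$ are orthogonal in $L^2(\varphi)$ with norm at most one. Moreover, $\|e_1\|^2=1/2$ and $\|e_2\|^2=3/8$. For $|w|<1$, the density of $\mathcal N(0,1+w)$ relative to $\mathcal N(0,1)$ is $\sum_iw^ie_i$.

By (11), the output in stratum $s$ has density $1+v_s\Psi_s+R_s$ relative to the target, where $R_s$ is centered, $\|R_s\|=O(\eta_nv_s)$, and
$$
\Psi_s(x)=r_s\{e_1(x_1)+e_2(x_1)\}+r_s^{-1}\{e_1(x_0)+e_2(x_0)\}-e_1(x_0)e_1(x_1).
$$

We have $\sum_sv_s^2\|\Psi_s\|^2=\sigma_{2n}^2$, $\max_sv_s\to0$ and $\sum_s\|R_s\|^2\to0$. The variables $v_s\Psi_s+R_s$ thus satisfy Lindeberg's condition under the target. The log likelihood ratio $\Lambda=\sum_s\log(1+v_s\Psi_s+R_s)$ converges in law to $\mathcal N(-\sigma_2^2/2,\sigma_2^2)$. The total variation error is therefore
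$$
E(1-e^\Lambda)_+\to2\Phi(\sigma_2/2)-1.
$$

**Step 3. The lower bound for the second limit.** Assume first that $0<\sigma_2<\infty$. Put $\ell=2\sqrt{\log K}$, and apply Lemma B.3(a) to
$$
G=\Big\{x:\ \sum_sv_s\Psi_s(x_s)\le\sigma_2^2/2,\quad\max_{s,a}|x_{sa}|\le\ell\Big\}.
$$
The central limit theorem gives $P(Z\in G)\to\Phi(\sigma_2/2)$. It remains to bound $P(u+V\in G\mid N)$ uniformly in $u$. If some $|u_{sa}|>2\ell$, this probability is $o(1)$. Suppose that all $|u_{sa}|\le2\ell$.

For $X\sim\mathcal N(u,1+w)$,
$$
EH_2(X)=u^2+w,\qquad EH_4(X)=u^4+6u^2w+3w^2.\tag{12}
$$
Let $X_s=\Psi_s(u_s+V_s)-\Psi_s(V_s)$. By (12), for large $n$,
$$
E(X_s\mid N)=\frac{r_su_{s1}^2+r_s^{-1}u_{s0}^2}2+\frac{(r_s^{1/2}u_{s1}^2-r_s^{-1/2}u_{s0}^2)^2}8+O(\eta_n|u_s|^2)\ge c|u_s|^2.
$$
Since $\Psi_s$ is a quartic polynomial, $\operatorname{var}(X_s\mid N)\le C\ell^4|u_s|^2$.

Let $M\ge0$ be the conditional mean of $\sum_sv_sX_s$. Its conditional variance is at most $C\ell^4\eta_n^2M=o(1)M$. By Chebyshev's inequality, for each $\varepsilon>0$,
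$$
P\Big(\sum_sv_sX_s<-\varepsilon\Bigm|N\Big)\le\frac{o(1)M}{(M+\varepsilon)^2}=o(1),
$$
uniformly in $u$.

By (11) and (12), the conditional mean of $\sum_sv_s\Psi_s(V_s)$ has expectation $\sigma_2^2+o(1)$ and variance $O(\eta_n^2\sum_sv_s^2)=o(1)$. The conditional variance of this sum tends to $\sigma_2^2$. By Lyapunov's theorem, its conditional law tends in probability to $\mathcal N(\sigma_2^2,\sigma_2^2)$. Letting $\varepsilon\downarrow0$, we conclude that
$$
\sup_uP(u+V\in G\mid N)\le\Phi(-\sigma_2/2)+o_P(1).
$$
This gives the lower bound.

If $\sigma_2=\infty$, restrict the sum in $G$ to strata whose contribution to $\sigma_{2n}^2$ tends to an arbitrarily large constant. If $\sigma_2=0$, there is nothing to prove. ∎

### A.5. Proof of Theorem 5.1

Both deficiencies are nonincreasing in $j$, because units can be discarded. Also $K\asymp m^{\kappa/(1-\kappa)}$.

For part 1, take $j=\lceil\beta\sqrt m\rceil$ with $\beta>0$ fixed. Condition every stratum on $|N_{s1}-(m+j)/2|\le\sqrt m\log m$. This preserves independence and changes the experiment by $o(1)$ in total variation. Put $w_{sa}=m/(2N_{sa})-1$ and $W_{sa}=\sqrt m\,w_{sa}$. Then $(W_{s0},W_{s1})$ converges in law, with all moments, to $(-\beta+\xi,-\beta-\xi)$, where $\xi$ is standard normal.

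**Step 1. The lower bound in part 1.** Take $\beta=1/4$, $\ell=2\sqrt{\log K}$ and $\Psi=H_4+6m^{-1/2}H_2$. Apply Lemma B.3(a) to
$$
G=\Big\{x:\ \sum_s\Psi(x_{s1})\le\frac K{4m},\quad\max_{s,a}|x_{sa}|\le\ell\Big\}.
$$
Since $\kappa>2/3$, we have $\sqrt K\ell^3=o(K/m)$. In particular, $P(Z\in G)\to1$.

Using (12) and minimizing over $u^2\ge0$, we obtain
$$
m\,E\{\Psi(u+V_{s1})\mid N\}\ge3W_{s1}^2+6W_{s1}-9(W_{s1}+1)_-^2 .
$$
The expectation of the right side tends to
$$
\frac{27}{16}-9\Big\{\frac{25}{16}\Phi(-3/4)-\frac34\varphi(3/4)\Big\}=0.53\ldots>\frac12 .
$$
By the law of large numbers, with probability tending to one the conditional mean of $\sum_s\Psi(u_{s1}+V_{s1})$ is at least $K/(2m)$ for all $u$.

As before, only shifts with $\max|u_{sa}|\le2\ell$ matter. For these the conditional variance is $O(K\ell^6)$. Hence $\sup_uP(u+V\in G\mid N)\to0$ in probability, and the deficiency tends to one.

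**Step 2. The upper bound in part 1.** Fix an integer $R>4\kappa/(1-\kappa)$, and drop the index $s$. We construct a bounded random vector $v\in\mathbb R^2$ such that, as power series in $y$,
$$
Ee^{y^{\mathrm T}v}\cdot E\exp\Big(\sum_a\frac{W_ay_a^2}{2\beta}\Big)=1+\text{terms of degree at least }R.\tag{13}
$$

Equation (13) prescribes the moments $Ev_0^iv_1^{i'}$ for $i+i'<R$. Give the remaining moments with $i,i'<R$ their standard normal values. On the product grid of $R$ Gauss–Hermite nodes, these $R^2$ moments determine the weights through an invertible Vandermonde system. The standard normal moments correspond to the quadrature weights, which are positive.

As $m\to\infty$ and then $\beta\to\infty$, $W_a/\beta$ tends to $-1$ with all moments. The prescribed moments therefore tend to the standard normal ones. So for a fixed $\beta=\beta(R)$ and all large $m$, the weights are positive and define $v$.

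Add an independent copy of $u=\beta^{1/2}m^{-1/4}v$ to the standardized means in each stratum. With $\varphi_t$ the $\mathcal N(0,t)$ density, the output has density $EF(1)$ relative to the target, where
$$
F(t)=\prod_a\varphi_{1+t^2w_a}(x_a-tu_a)/\varphi(x_a).
$$
The coefficient of $t^i$ in $F$ is $\sum_{|\alpha|=i}c_\alpha H_{\alpha_0}(x_0)H_{\alpha_1}(x_1)$, where $c_\alpha$ is the coefficient of $z^\alpha$ in $\exp(z^{\mathrm T}u+\sum_aw_az_a^2/2)$. By (13), $Ec_\alpha=0$ for $1\le|\alpha|<R$.

Suppose that $|x_0|,|x_1|\le\log m$. Since $|u|=O(m^{-1/4})$ and $|w_a|=O(m^{-1/2}\log m)$, the function $F$ is analytic and uniformly bounded on the complex disc $|t|\le t_0=m^{1/4}/\log^2m$. Cauchy's estimate gives $|EF(1)-1|\le Ct_0^{-R}$. The total variation error over all strata is thus at most
$$
CK\{t_0^{-R}+e^{-(\log m)^2/2}\}\to0 .
$$

**Step 3. Part 2.** Put $\xi_s=|2N_{s1}-m|/\sqrt m$ and $x=j/\sqrt m$. In Lemma B.3(b), with $b_{sa}=(m+j)/2$,
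$$
\|w^+\|_2^2=\frac m{(m+j)^2}\sum_s(\xi_s-x)_+^2 .
$$
Hoeffding's inequality gives $E(\xi_s-x)_+^2\le Ce^{-x^2/2}$. If $j\ge(1+\varepsilon)j^*$, then
$$
E\|w^+\|_2^2\le C(K/m)^{1-(1+\varepsilon)^2}\to0,
$$
and the deficiency tends to zero by (10).

For the converse it suffices to take $j\sim(1-\varepsilon)j^*$. Then $x=O(\sqrt{\log m})$, so the de Moivre–Laplace tail approximation gives
$$
P(\xi_s>x+1)=(K/m)^{-(1-\varepsilon)^2+o(1)}.
$$
The number of strata with $\xi_s>x+1$ is binomial, with mean of larger order than $m$. Hence $\|w^+\|_2\to\infty$ in probability. Hoeffding's inequality also gives $\max w^+_{sa}\to0$ in probability. By Lemma B.3(b) and (c), the deficiency tends to one. ∎

## B. Auxiliary Results

### B.1. Changing the size of a cell

**Lemma B.1.** Assume (A1) and (A2). Let $k,l\asymp m$, and let $p_{k\to l}$ be the density of the converted mean of Section 3. Put $\xi=(k-l)/\sqrt m$ and $z=\sqrt m\{y-\nabla\psi(\theta)\}$. Uniformly for $\theta\in\Theta$ and $|\xi|,|z|\le\log m$,
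$$
\frac{p_{k\to l}(y)}{p_l(y)}=1+\frac{k-l}l\Big\{\frac d2-lI(y,\theta)\Big\}+O\Big\{\frac{(1+|z|)^4(1+|\xi|)^2}m\Big\}.
$$

*Proof.* Let $\bar p_k$ be the leading term in (A2). Then
$$
\log\frac{\bar p_k(y)}{\bar p_l(y)}=\frac d2\log\frac kl-(k-l)I(y,\theta)=\frac{k-l}l\Big\{\frac d2-lI(y,\theta)\Big\}+O(\xi^2/m).
$$
Since $lI(y,\theta)=O(|z|^2)$, this is $O\{|\xi|(1+|z|^2)/\sqrt m\}=o(1)$. Exponentiating proves the continuous case.

In the lattice case, let $[t]$ be the point of $k^{-1}\mathbb Z^d$ nearest to $t$. Then $p_{k\to l}(y)$ is the average of $p_k([t])$ over the cube of side $1/l$ centered at $y$. The function $\log\bar p_k$ has gradient $O\{\sqrt m(1+|z|)\}$ and Hessian $O(m)$ near $y$, and $[t]-y=O(1/m)$. Thus
$$
\frac{p_k([t])}{\bar p_k(y)}=1+\nabla\log\bar p_k(y)^{\mathrm T}([t]-y)+O\{(1+|z|)^2/m\}.
$$
The average of $t-y$ over the cube is zero. Each coordinate of $[t]-t$ has period $1/k$, mean zero and absolute value at most $1/(2k)$. Its average over an interval of length $1/l$ is therefore at most
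$$
l\,|1/l-1/k|/(2k)=O(|\xi|m^{-3/2})
$$
in absolute value. So the linear term averages to $O\{(1+|z|)|\xi|/m\}$, as required. ∎

### B.2. The posterior in one cell

Consider a one-parameter exponential family on a compact interval in the interior of its natural parameter space. Reparametrize it by $h$, with $dh/d\theta=\psi''(\theta)^{1/2}$, so that the Fisher information is one. Let $J'$ be the range of $h$, and let $J=[h_-,h_+]$ be an interval in its interior. Use the prior density
$$
\gamma(h)\propto\{(h-h_-)(h_+-h)\}_+^4 .
$$
It is twice continuously differentiable, and $\sqrt\gamma$ is Lipschitz.

Given $k\ge1$ observations, let $\hat h$ be the maximum likelihood estimate over $J'$, and put
$$
V=\sqrt k\,(h-\hat h),\qquad\rho=\min\big[1,\,1/\{k\gamma(\hat h)\}\big].
$$

**Lemma B.2.** Let $\mu$ be the posterior law of $V$, and let $\mu^{\rm sym}$ be the average of $\mu$ and its reflection about zero. Then
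$$
\mathrm{TV}\{\mu,\mathcal N(0,1)\}\le C\sqrt\rho,\qquad \mathrm{TV}\{\mu^{\rm sym},\mathcal N(0,1)\}\le C\rho .
$$
Under the joint law of $h$ and the data, $E\rho\le C/k$ and $E\rho^{3/2}=o(1/k)$.

*Proof.* Put $\gamma_0=\gamma(\hat h)$. For the first two claims we may assume that $k\gamma_0$ exceeds a large constant, since they are otherwise trivial. Then $k$ is large, and $\hat h\in J$ solves the likelihood equation.

At $h=\hat h+v/\sqrt k\in J'$, the log likelihood minus its maximum is $-k\,\mathrm{KL}(P_{\hat h}\|P_h)$. This is at most $-cv^2$, and it equals
$$
-v^2/2+a_3v^3/\sqrt k+O(v^4/k)
$$
with $a_3=a_3(\hat h)$ bounded. The unnormalized posterior density of $V$ is therefore
$$
e^{-v^2/2}\big[\gamma_0+k^{-1/2}\{\gamma'(\hat h)v+\gamma_0a_3v^3\}\big]+O(k^{-1}e^{-cv^2}).
$$
For $|v|\le k^{1/6}$ this follows from Taylor's theorem. For larger $|v|$, every term is absorbed in the remainder after decreasing $c$.

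The integral of this expression is $\sqrt{2\pi}\,\gamma_0\{1+O(\rho)\}$. Also $|\gamma'(\hat h)|+\gamma_0\le C\sqrt{\gamma_0}$. The posterior density is thus the sum of $\varphi$, an odd function of $L^1$ norm $O(\sqrt\rho)$, and a remainder of $L^1$ norm $O(\rho)$. This proves the first two claims.

The estimate $\hat h$ is a Lipschitz function of the sample mean, and it equals $h$ when that mean equals its expectation. Hence $E(V^4\mid h)\le C$. Since $\sqrt\gamma$ is Lipschitz, $k\gamma(h)\le2k\gamma_0+CV^2$, and so
$$
k\gamma(h)\rho\le2+CV^2 .
$$
It follows that $E(\rho\mid h)\le\min[1,C/\{k\gamma(h)\}]$. Integrating against $\gamma$ gives $E\rho\le C/k$. Finally, the Cauchy–Schwarz inequality and dominated convergence give
$$
kE\rho^{3/2}\le\int_JE\{(2+CV^2)\sqrt\rho\mid h\}\,dh\le C\int_J\{E(\rho\mid h)\}^{1/2}\,dh\to0 .\qquad∎
$$

### B.3. Normal experiments with random counts

The next lemma adapts to random counts the classical least favorable prior argument for normal experiments (see Swensen, 1980). Let $\mathcal B$ be the unit-variance normal experiment with fixed positive cell counts $b$. Let $D$ have random counts $N$, taking finitely many values, whose law is free of $\boldsymbol\theta$. The stratum totals need not agree. Let $Z$ be standard normal in $\mathbb R^{2K}$.

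**Lemma B.3.**

(a) Let $V\mid N\sim\mathcal N\{0,\operatorname{diag}(b_{sa}/N_{sa})\}$. For every Borel set $G$,
$$
\delta(D,\mathcal B)\ge P(Z\in G)-E\sup_uP(u+V\in G\mid N),
$$
where the supremum is read as one if a cell is empty.

(b) For a count vector $k$, put $w^+_{sa}=(k_{sa}/b_{sa}-1)_+$. Let $G_k$ be the set on which the density of $\mathcal N(0,I)$ is at least that of $\mathcal N\{0,\operatorname{diag}(1+w^+)\}$. Let $\alpha(k)$ and $\alpha'(k)$ be its probabilities under these two laws, so that $\alpha-\alpha'$ is their total variation distance. Then
$$
\tfrac12E\{\alpha(N)-\alpha'(N)\}\le\delta(\mathcal B,D)\le E\{\alpha(N)-\alpha'(N)\}.
$$
Moreover, for every nonempty finite set $\mathcal K$ of count vectors,
$$
\delta(\mathcal B,D)\ge P(N\in\mathcal K)\min_{\mathcal K}\alpha-\max_{\mathcal K}\alpha'.
$$

(c) If $\max w^+_{sa}\to0$ and $\|w^+\|_2^2/2\to\sigma^2\in(0,\infty]$, then $\alpha\to\Phi(\sigma/2)$ and $\alpha'\to\Phi(-\sigma/2)$.

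*Proof.* Use the prior $\mathcal N(0,AI)$, and let $A\to\infty$ with $n$ fixed. In a cell with $k\ge1$ observations, the centered posterior is $\mathcal N\{0,1/(k+1/A)\}$. It converges in total variation to $\mathcal N(0,1/k)$.

(a) Declare an estimate $\tilde{\boldsymbol\theta}$ successful if $\{b_{sa}^{1/2}(\tilde\theta_{sa}-\theta_{sa})\}_{s,a}\in G$. Under $\mathcal B$, the cell means succeed with probability $P(Z\in G)$. Under $D$, the posterior probability of success is at most $\sup_uP(u+V\in G\mid N)+o(1)$. Now apply (1).

(b) For the upper bound, draw $k$ from the law of $N$. Add noise of variance $1/k_{sa}-1/b_{sa}$ where $0<k_{sa}\le b_{sa}$, and keep the mean where $k_{sa}>b_{sa}$. Given $k$, the error is $\alpha(k)-\alpha'(k)$.

For the lower bounds, take any kernel with error $\delta'$. Let $k$ be its reported counts and $X$ its reported means. Consider the event
$$
\{k_{sa}^{1/2}(X_{sa}-\theta_{sa})\}_{s,a}\in G_k .
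$$
Under $D$, this event has conditional probability $\alpha(k)$.

The set $G_k$ is convex and symmetric, and it involves only cells with $k_{sa}>b_{sa}$. By Anderson's (1955) inequality, shifting a centered normal law cannot increase the probability of such a set. Under the kernel, the posterior probability of the event is therefore at most $\alpha'(k)+o(1)$.

Intersecting the event with $\{k\in\mathcal K\}$ gives the last inequality in (b). The law of the reported counts is within $\delta'$ of the law of $N$, so we also have $\delta'\ge E\alpha(N)-E\alpha'(N)-\delta'$. This gives the first inequality.

(c) We have $G_k=\{\Lambda\le0\}$, where
$$
\Lambda=\frac12\sum_{s,a}\Big\{\frac{w_{sa}^+x_{sa}^2}{1+w_{sa}^+}-\log(1+w_{sa}^+)\Big\}.
$$
Under the two laws, $\Lambda$ has means $\mp\{1+o(1)\}\|w^+\|_2^2/4$ and variance $\{1+o(1)\}\|w^+\|_2^2/2$. Lyapunov's central limit theorem completes the proof. ∎
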